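# Controllability of Hypergraphs with Unknown Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rank condition of Chen, Surana, Bloch and Rajapakse decides whether an even uniform hypergraph with known weights can be steered from a known state. We show that it can imply far more. Let $k\ge4$ be even. Take any compact family of $k$-uniform hypergraphs with nonnegative weights and common control nodes, each satisfying the rank condition and having an indecomposable adjacency tensor. Then one open-loop input makes all members simultaneously approximate any continuous family of volume-preserving flows that respects the orthogonal equivalences between members. In particular, one input brings every member near the origin from a bounded set of initial states, provided the initial value at one control node is known. For odd $k$ the same holds under a matrix generation condition at the control nodes. Consequently, for all $n\ge k\ge3$, there are balls of weights of dimension $\binom nk$ that are ensemble controllable with $k-1$ inputs. We also give a necessary and sufficient rank condition for ensemble controllability when $k\ge4$ is even, and determine the closure of the set of flows of every controllable $k$-uniform hypergraph with $k\ge3$. Steering is approximate throughout, and input amplitudes are unrestricted.

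## I. Introduction

The interaction strengths of a large network are rarely known, and its state is rarely measured in full. Structural controllability was introduced by Lin [1] to deal with the first difficulty, and Liu *et al.* [2] made it a standard tool of network science. Its guarantee is limited, however. For almost every choice of weights some input works, but that input depends on the weights.

Chen *et al.* [3] extended network controllability to $k$-uniform hypergraphs through the adjacency tensor. Building on Jurdjevic and Kupka [4], they obtained a Kalman-type rank condition for even $k$, and proposed the minimum number of control nodes as a measure of robustness. In their applications to neurons and genomes, the hypergraph itself is inferred from data. Pickard *et al.* [5] addressed this uncertainty through structural conditions for directed hypergraphs. There too, the input depends on the weights and the initial state.

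Whether one input can serve all weights is a question of ensemble control [6]. For graphs the answer is essentially negative. X. Chen [7] proved that a real-analytic linear ensemble is never controllable over a parameter set containing an open subset of $\mathbb R^d$, $d\ge2$. Nor can an open-loop input affect the difference between two trajectories of a linear system.

Nonlinear systems can behave differently. Agrachev *et al.* [8] treated finite ensembles of rigid bodies and continuum ensembles without drift, and Agrachev and Sarychev [9] studied ensembles of initial states. Agrachev and Kazandjian [10] studied control of volume-preserving diffeomorphisms of the torus, mainly in dimensions two and three, with every coordinate actuated. Beauchard and Pozzoli [11] gave Lie bracket conditions for small-time control of states and diffeomorphisms.

In this paper, we show that interactions of order $k\ge3$ can remove both limitations of graphs, without additional control nodes. The contributions are the following.

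- For even $k\ge4$, a compact family of hypergraphs with $m$ control nodes is ensemble controllable if and only if every subfamily of at most $m+1$ members satisfies the rank condition (Theorem 3).
- Our main result controls weights and initial states together. For even $k\ge4$, nonnegative weights and indecomposable tensors, the rank condition for the individual members leaves only two constraints on their joint flow: volume and orthogonal equivalence. For odd $k$ we prove the same under a stronger algebraic condition (Theorem 4).
- For one controllable hypergraph with arbitrary real weights and any $k\ge3$, we determine all maps that its flows can approximate (Theorem 5).
- We characterize the hypergraphs whose generic weights are indecomposable, and obtain controllable ensembles of dimension $\binom nk$ with $k-1$ inputs (Section IV).

Section II collects the algebraic preliminaries. Section III proves the controllability theorems, and Section IV applies them to robustness. Examples are given in Section V. Sections VI and VII discuss limitations and conclude.

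## II. Preliminaries

### A. Uniform Hypergraphs

Throughout, $n\ge k\ge3$. A weighted $k$-uniform hypergraph is a vector $w=(w_e)$ indexed by the $k$-subsets of $\{1,\dots,n\}$. Its hyperedges are the sets with $w_e\ne0$. Its adjacency tensor $\mathsf A_w$ has the entry $w_e/(k-1)!$ at every ordering of $e$, and zeros elsewhere. Writing $x^e=\prod_{i\in e}x_i$, put
$$P_w(x)=\sum_e w_ex^e,\qquad f_w(x)=\mathsf A_wx^{k-1}=\nabla P_w(x).$$
Each variable occurs in $P_w$ with degree at most one. Hence $P_w$ and the components of $f_w$ are harmonic, and $f_w$ is divergence-free.

Let $b_1,\dots,b_n$ be the standard basis, and fix a set $D$ of $m\ge1$ control nodes. The dynamics of [3] is
$$\dot x=\mathsf A_wx^{k-1}+\sum_{i\in D}b_iu_i,\tag{1}$$
with piecewise continuous inputs. It is *controllable* if every state can be steered to every other state.

*Definition 1 ([3]):* Let $\mathscr C(w)$ be the smallest subspace that contains the input vectors and is closed under the product $(v_1,\dots,v_{k-1})\mapsto\mathsf A_wv_1\cdots v_{k-1}$. The *rank condition* holds if $\mathscr C(w)$ is the whole state space.

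By polarization, a subspace is closed under this product if and only if $f_w$ maps it into itself. Trajectories starting at the origin stay in $\mathscr C(w)$, so the rank condition is necessary for controllability.

*Theorem 1 ([3], [4]):* For even $k$, system (1) is controllable if and only if the rank condition holds.

### B. Tensors

A *slice* of $w$ is a symmetric matrix $\mathsf A_wv_1\cdots v_{k-2}$. For a set $R$ of $k-2$ nodes, the *link matrix* $S_R$ has $(i,j)$ entry $w_{R\cup\{i,j\}}$, read as zero if this set has fewer than $k$ elements. The slices and the link matrices have the same linear span. We write $\partial_v$ for the derivative with respect to $x$ in the direction $v$.

*Definition 2:* The *kernel* of $w$ is $\{v:\partial_vP_w=0\}$, which is the common kernel of the slices. We call $w$ *nondegenerate* if its kernel is zero. We call it *indecomposable* if its slices have no common invariant subspace other than $0$ and $\mathbb R^n$.

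Indecomposable weights are nondegenerate. In general, the symmetry of the slices gives an orthogonal decomposition
$$\mathbb R^n=V_0\oplus V_1\oplus\dots\oplus V_r,\tag{2}$$
where $V_0$ is the kernel and the other summands are minimal invariant subspaces. The tensor vanishes whenever two of its arguments lie in different summands. Thus $P_w=\sum_{\alpha\ge1}P_\alpha$, where $P_\alpha\ne0$ is a form on $V_\alpha$. Each $P_\alpha$ is harmonic, since their Laplacians are forms of positive degree in separate variables and sum to zero.

We use the following consequence of the classification of irreducible linear Lie algebras with nonzero first prolongation.

*Theorem 2 (Cartan; Kobayashi and Nagano [14]; see [15, Table 5]):* Let $\mathfrak g\subseteq\mathfrak{sl}_q(\mathbb C)$ be a Lie algebra acting irreducibly on $\mathbb C^q$. Suppose that a nonzero homogeneous quadratic vector field has its Jacobian in $\mathfrak g$ at every point. Then $\mathfrak g$ is $\mathfrak{sl}_q(\mathbb C)$ or the Lie algebra of a symplectic form.

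*Lemma 1:* Let $\alpha\ge1$. The slices restricted to $V_\alpha$ generate $\operatorname{End}(V_\alpha)$ as a unital algebra. The Lie algebra $\mathfrak g_\alpha$ that they generate is $\mathfrak{sl}(V_\alpha)$ or $\mathfrak{sp}(V_\alpha,\omega)$ for a symplectic form $\omega$. If $w$ is nonnegative and indecomposable, it is $\mathfrak{sl}_n(\mathbb R)$.

*Proof:* If an operator on $V_\alpha$ commutes with the slices, so do its symmetric and skew parts. The symmetric part is scalar, by minimality of $V_\alpha$. Let $J$ be the skew part, and let $\theta$ be a trilinear form obtained by fixing $k-3$ arguments of the tensor. Then
$$\theta(Jx,y,z)=-\theta(x,Jy,z)=\theta(x,y,Jz)=-\theta(Jx,y,z).$$
So $Jx$ lies in the kernel, and $J=0$. The double commutant theorem gives the first assertion.

It follows that $\mathfrak g_\alpha\otimes\mathbb C$ is irreducible. It is traceless because $P_\alpha$ is harmonic. Some derivative of $\nabla P_\alpha$ of order $k-3$ is a nonzero quadratic field, and its Jacobians are slices. Theorem 2 therefore applies. In the symplectic case the invariant form can be taken real, since it spans the solution space of a real linear system. Comparing dimensions gives the second assertion.

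Finally, let $w$ be nonnegative and indecomposable. The slice $\mathsf A_w\mathbf 1^{k-2}$ is nonnegative, and its graph is connected and contains a triangle. By the Perron–Frobenius theorem, its spectrum is not symmetric about zero. It therefore belongs to no symplectic Lie algebra. ∎

*Lemma 2:* Let $\mathfrak g$ be $\mathfrak{sl}(V)$ or $\mathfrak{sp}(V,\omega)$, with $\dim V\ge2$. Let $F_d$ be the space of homogeneous polynomial fields of degree $d$ with Jacobian in $\mathfrak g$. For $d\ge1$, the space $F_d$ is a nontrivial irreducible module over $F_1\cong\mathfrak g$, and $[F_2,F_d]=F_{d+1}$.

*Proof:* In the first case $F_d$ is the kernel of the contraction $\operatorname{Sym}^dV^*\otimes V\to\operatorname{Sym}^{d-1}V^*$. In the second it is the space $\operatorname{Sym}^{d+1}V^*$ of Hamiltonians. These are classical irreducible modules [16]. The submodule $[F_2,F_d]$ is nonzero, because the planar Hamiltonian fields of $x_1^3$ and $x_2^{d+1}$ do not commute. ∎

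## III. Hypergraph Ensemble Controllability

### A. Ensemble Dynamics

Let $\Omega\subset\mathbb R^{\binom nk}$ be a compact set of weights. Its members may have different hyperedges, and all receive the same input. For an input $u$ on $[0,T]$, the *flow map* $\Phi^u(w,x)$ is the state at time $T$ of the solution of (1) that starts at $x$. It is defined on an open subset of $\Omega\times\mathbb R^n$. Every estimate on $\Phi^u$ below includes the assertion that the solutions concerned exist.

*Definition 3:* A *profile* is a continuous map $c:\Omega\to\mathbb R^n$. The set $\Omega$ is *ensemble controllable* if, for all profiles $c_0,c_1$ and all $T,\varepsilon>0$, there is an input on $[0,T]$ with
$$|\Phi^u(w,c_0(w))-c_1(w)|<\varepsilon\quad\text{for every }w\in\Omega.$$

*Definition 4:* An *equivalence* from $w$ to $w'$ is an orthogonal matrix $O$ such that $Ob_i=b_i$ for $i\in D$ and $P_{w'}(Ox)=P_w(x)$. A family of vector fields $X_w$ is *equivariant* if $X_{w'}(Ox)=OX_w(x)$ for every equivalence between members of $\Omega$. Profiles are regarded as families of constant fields.

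Equivalent systems differ only by a change of coordinates, so $\Phi^u(w',Ox)=O\Phi^u(w,x)$ for every input.

We use the saturation method of [4], in a form close to that of [11]. A *polynomial family* $X$ is a continuous map from $\Omega$ to the polynomial vector fields of some bounded degree. Its time-one map is denoted by $\exp X$. Maps are composed with $w$ held fixed.

*Definition 5:* A continuous map $\Psi$ on an open subset of $\Omega\times\mathbb R^n$ is *$t$-attainable* if, on each compact subset of its domain, it is a uniform limit of flow maps whose durations tend to $t$. Let $\mathcal L$ be the set of polynomial families $X$ such that $\exp(sX)$ is $0$-attainable for all real $s$.

Composition of attainable maps adds their times. A locally uniform limit of $t_q$-attainable maps, with $t_q\to t$, is $t$-attainable. Here it suffices that each compact subset of the domain of the limit eventually lies in the domains of the approximating maps.

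Let $\mathcal K$ be the convex hull of the pullbacks of $f=(f_w)$ by the maps $\exp X$, where $X\in\mathcal L$ has degree at most one.

*Lemma 3:* The set $\mathcal L$ is a Lie algebra. It is closed under uniform convergence of coefficients in bounded degree, and contains $b_i$ for $i\in D$. If $Y_\lambda\in\mathcal K$ and $\lambda^{-j}Y_\lambda\to X$ as $\lambda\to\pm\infty$, for an odd $j\ge1$, then $X\in\mathcal L$.

*Proof:* Closedness follows from continuous dependence of solutions. The Trotter and commutator product formulas give closure under sums and brackets. They converge uniformly in $w$, since their error bounds involve only finitely many $x$-derivatives on compact sets. The input $u_i=s/t$ on $[0,t]$ has flow map $\exp(tf+sb_i)$, which tends to $\exp(sb_i)$ as $t\to0$.

Conjugation and the Trotter formula show that $\exp(tY)$ is $t$-attainable for $Y\in\mathcal K$ and $t\ge0$. Given $s\ne0$, take $Y=Y_\lambda$ and $t=s\lambda^{-j}$, and let $\lambda$ tend to infinity with the sign of $s$. ∎

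The next lemma uses harmonicity to obtain derivatives of the drift with both signs.

*Lemma 4:* Let $c_1,\dots,c_p\in\mathcal L$ be profiles such that $\sum_ac_a(w)c_a(w)^\top$ is a scalar matrix for each $w$. Then $\partial_{c_a}f\in\mathcal L$ for every $a$.

*Proof:* For fixed $w,x,\lambda$, the polynomial $\xi\mapsto f(x+\lambda\sum_l\xi_lc_l)$ is harmonic on $\mathbb R^p$. Its homogeneous parts of degree at least two are therefore orthogonal to $1$ and $\xi_a$ on the unit sphere. With normalized surface measure,
$$\int_{|\xi|=1}(1+\xi_a)\,f\Big(x+\lambda\sum_l\xi_lc_l\Big)\,d\xi=f(x)+\frac\lambda p\,\partial_{c_a}f(x).$$
The weight $1+\xi_a$ is a probability density. The translates being averaged lie in $\mathcal K$ and span a finite-dimensional space, so the average lies in $\mathcal K$. Apply Lemma 3 with $j=1$. ∎

### B. A Rank Condition for Ensembles

For a finite set $\Lambda\subseteq\Omega$, form the direct sum of the tensors $\mathsf A_w$, $w\in\Lambda$, with input vectors $(b_i,\dots,b_i)$, $i\in D$. Definition 1 then gives a subspace $\mathscr C(\Lambda)$ and a rank condition for $\Lambda$. It can be checked by Algorithm 1 of [3].

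Let $\mathcal A$ be the smallest uniformly closed space of profiles that contains $b_i$, $i\in D$, and is closed under the pointwise product. Its restriction to a finite set $\Lambda$ is $\mathscr C(\Lambda)$. Let $\mathcal M$ be the closed unital algebra generated by the matrix functions
$$w\mapsto\mathsf A_wc_1(w)\cdots c_{k-2}(w),\qquad c_l\in\mathcal A.$$
Then $\mathcal M\mathcal A\subseteq\mathcal A$. Finally, put $\mathcal Z=\{\phi\in C(\Omega):\phi I\in\mathcal M\}$.

Separation of points is a familiar tool in ensemble control [6], [12]. The difficulty here is that the functions at our disposal are noncommuting matrices. Their symmetry lets us recover scalar functions, by an elementary case of the noncommutative Stone–Weierstrass principle [13].

*Lemma 5:* Let $\mathcal N$ be a closed unital algebra of continuous matrix functions on $\Omega$, stable under transposition, and let $\phi\in C(\Omega)$. Suppose that whenever $\phi(w)\ne\phi(w')$, some $M\in\mathcal N$ has $M(w)=0$ and $M(w')=I$. Then $\phi I\in\mathcal N$.

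*Proof:* Assume $0\le\phi\le1$. For $1\le j\le q$, let $K_0=\{\phi\le(j-1)/q\}$ and $K_1=\{\phi\ge j/q\}$. Fix $w\in K_0$. By compactness, there is a finite sum $H=\sum M^\top M\in\mathcal N$ with $H(w)=0$ and $H\succeq I/2$ on $K_1$.

Choose a continuous $\chi:[0,\infty)\to[0,1]$ that is zero on $[0,1/4]$ and one on $[1/2,\infty)$. Polynomial approximation gives $\chi(H)\in\mathcal N$. This function vanishes near $w$ and equals $I$ on $K_1$. A finite product $M_j$ of such functions vanishes on $K_0$, equals $I$ on $K_1$, and has norm at most one. Hence
$$\Big\|\frac1q\sum_{j=1}^qM_j-\phi I\Big\|\le\frac2q .$$
Let $q\to\infty$. ∎

A *level set* of $\mathcal Z$ is a maximal set on which all its functions are constant.

*Lemma 6:* Let $F$ be a finite-dimensional space, and let $\mathcal F\subseteq C(\Omega,F)$ be a closed $\mathcal Z$-module. If $g\in C(\Omega,F)$ agrees on each level set with some element of $\mathcal F$, then $g\in\mathcal F$.

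*Proof:* The level sets form a compact Hausdorff quotient of $\Omega$. By the Stone–Weierstrass theorem, $\mathcal Z$ consists of all continuous functions on this quotient. An element of $\mathcal F$ that agrees with $g$ on one level set is within $\varepsilon$ of $g$ over a neighborhood in the quotient. Combine finitely many such elements by a partition of unity. ∎

*Lemma 7:* Let $w\ne w'$ belong to $\Omega$.

(a) If $\{w,w'\}$ satisfies the rank condition and one of its members is nondegenerate, then some $M\in\mathcal M$ has $M(w)=0$ and $M(w')=I$.

(b) If $w$ and $w'$ are indecomposable and each satisfies the rank condition, then either they are equivalent or $\{w,w'\}$ satisfies the rank condition.

*Proof:* (a) Since $M$ can be replaced by $I-M$, we may assume that $w'$ is nondegenerate. Profiles in $\mathcal A$ can vanish at $w$ and take any value at $w'$. A sum of squares of the corresponding slices vanishes at $w$ and is positive definite at $w'$. A suitable polynomial in this sum is the required $M$.

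(b) The space $\mathscr C=\mathscr C(\{w,w'\})$ projects onto both factors. Therefore $\{y:(0,y)\in\mathscr C\}$ is invariant under all slices of $w'$. If it is $\mathbb R^n$, the rank condition holds. Otherwise it is zero, and $\mathscr C$ is the graph of an invertible matrix $L$. We then have $Lb_i=b_i$ for $i\in D$, and
$$L(\mathsf A_wv_1\cdots v_{k-2})L^{-1}=\mathsf A_{w'}(Lv_1)\cdots(Lv_{k-2}).$$
The right side is symmetric, so $L^\top L$ commutes with every slice of $w$. It is therefore scalar, and $Lb_i=b_i$ forces $L^\top L=I$. Thus $L$ is an equivalence. ∎

*Proposition 1:* Suppose that every member of $\Omega$ is indecomposable and satisfies the rank condition. Then the level sets of $\mathcal Z$ are the equivalence classes, and $\mathcal A$ is the space of all equivariant profiles.

*Proof:* By construction, the profiles in $\mathcal A$ are equivariant and the functions in $\mathcal Z$ are constant on classes. By Lemmas 5 and 7, every continuous function that is constant on classes belongs to $\mathcal Z$. Such functions separate the classes: use $w\mapsto\min_O\|P_w\circ O-P_{w_0}\|$, where $O$ ranges over the orthogonal matrices fixing $b_i$, $i\in D$.

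The rank condition lets us match any equivariant profile at a given point by an element of $\mathcal A$. The two then agree on the class of that point. Apply Lemma 6. ∎

*Theorem 3:* Let $k\ge4$ be even, and let $\Omega$ be any compact set of real weights. Then $\Omega$ is ensemble controllable if and only if every subset of at most $m+1$ members satisfies the rank condition. If all members are nondegenerate, subsets of at most two members suffice.

*Proof:* Starting from the zero profile, a finite subfamily $\Lambda$ stays in $\mathscr C(\Lambda)$, whereas profiles take arbitrary values on $\Lambda$. This proves necessity.

For sufficiency, note that every product is orthogonal to the kernel of the tensor. A system with $m$ inputs that satisfies the rank condition therefore has a kernel of dimension at most $m$. It follows that the set $\Lambda_0$ of degenerate members has at most $m$ elements. Under the second hypothesis it is empty.

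By Lemmas 5 and 7(a), $\mathcal Z$ contains every continuous function that is constant on $\Lambda_0$. Each level set is thus a point or a subset of $\Lambda_0$, and satisfies the rank condition. Lemma 6 shows that $\mathcal A$ contains all profiles.

If a profile $c$ lies in $\mathcal L$, Lemma 3 with $Y_\lambda=f(x+\lambda c)$ and $j=k-1$ gives $f(c)\in\mathcal L$. Hence, for every compact $\Omega$,
$$\mathcal A\subseteq\mathcal L\qquad(k\text{ even}).\tag{3}$$
In the present case, translation by any profile is therefore $0$-attainable.

Choose an input of duration less than $T/2$ that takes a small ball about the origin to within $\varepsilon$ of $c_1(w)$, for all $w$. Since the origin is an equilibrium, a smaller ball stays inside this ball for time $T$ under zero input. Steer $c_0$ into the smaller ball in time less than $T/2$, wait for the remaining time, and finish with the chosen input. ∎

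### C. Controllability of the Flow

We now let the initial state vary together with the weights.

*Definition 6:* A map $\Psi(w,x)$ is *admissible* if it is the time-one map of an equation $\dot x=X(t,w,x)$, where $X$ is smooth and divergence-free in $x$ and equivariant for each $t$. We require $X$ and its $x$-derivatives to be continuous, apart from finitely many jumps in $t$.

After rescaling time, every flow map of (1) is admissible. Our main theorem is the converse, up to approximation.

*Theorem 4:* Let $\Omega$ be a compact set of nonnegative weights. Assume one of the following.

(i) The order $k\ge4$ is even, and every $w\in\Omega$ is indecomposable and satisfies the rank condition.

(ii) The order $k\ge3$ is arbitrary, and for every $w\in\Omega$ the link matrices $S_R$, $R\subseteq D$, generate the algebra $\mathbb R^{n\times n}$.

Let $\Psi$ be admissible, let $Q$ be a compact subset of its domain, and let $T,\varepsilon>0$. Then there is one input on $[0,T]$ such that
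$$|\Phi^u(w,x)-\Psi(w,x)|<\varepsilon\quad\text{for all }(w,x)\in Q.$$

*Proof:* Condition (ii) implies indecomposability. It also implies the rank condition, since its link matrices preserve $\mathscr C(w)$. Proposition 1 thus applies in both cases.

*Step 1: Every equivariant profile lies in $\mathcal L$.* We must show $\mathcal A\subseteq\mathcal L$. Under (i), this is (3).

Assume (ii). Let $\mathcal T$ be the space of profiles in $\mathcal L$, and let $\mathcal N$ be the closed unital algebra generated by the functions $S_R$, $R\subseteq D$. Since $f(x+\lambda b_i)=f(x)+\lambda\partial_{b_i}f(x)$, Lemma 3 gives $\partial_{b_i}f\in\mathcal L$ for $i\in D$. Brackets with the other input vectors give the linear fields $S_Rx$. Bracketing these with profiles shows that $\mathcal N\mathcal T\subseteq\mathcal T$.

Evaluate $\mathcal N$ at two points $w,w'$. The algebra $\mathbb R^{n\times n}$ is simple, so the image is either the whole product algebra or the graph of an automorphism. In the second case all traces agree at $w$ and $w'$. By Lemma 5, $\mathcal N$ contains $\phi I$ whenever $\phi$ is continuous and is determined by the traces of elements of $\mathcal N$.

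Choose $M_1,\dots,M_p\in\mathcal N$ that span $\mathbb R^{n\times n}$ at every point. Their Gram matrix $G=(\operatorname{tr}M_a^\top M_l)$ has constant rank, so its pseudoinverse $G^+$ is continuous. The matrices $N_a=\sum_l((G^+)^{1/2})_{al}M_l$ therefore belong to $\mathcal N$. They satisfy $\sum_a\operatorname{tr}(N_a^\top Y)N_a=Y$ for every matrix $Y$. In particular,
$$\sum_a(N_ac)(N_ac)^\top=|c|^2I,\qquad\sum_a(\operatorname{tr}N_a)N_a=I.$$
Let $c\in\mathcal T$. The first identity and Lemma 4 give $\partial_{N_ac}f\in\mathcal L$. Replace $c$ by $(\operatorname{tr}N_a)c\in\mathcal T$ and sum over $a$. The second identity gives $\partial_cf\in\mathcal L$, and $k-2$ brackets with $c$ give $f(c)\in\mathcal T$. Hence $\mathcal A\subseteq\mathcal T$.

*Step 2: $\partial_cf\in\mathcal L$ for every equivariant profile $c$.* Scale $c$ so that $|c|\le1$. Choose $a_1,\dots,a_p\in\mathcal A$ that span $\mathbb R^n$ at every point, and put $H=\sum_la_la_l^\top$. The profiles
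$$c\quad\text{and}\quad(I-cc^\top)^{1/2}H^{-1/2}a_l,\quad1\le l\le p,$$
are equivariant, and their outer products sum to $I$. Apply Step 1 and Lemma 4.

*Step 3: $\mathcal L$ contains every equivariant divergence-free polynomial family.* Let $F_d$ be as in Lemma 2, with $\mathfrak g=\mathfrak{sl}_n(\mathbb R)$. Let $\mathcal L_d$ consist of the equivariant $X\in C(\Omega,F_d)$ with $\mathcal ZX\subseteq\mathcal L$. This is a closed $\mathcal Z$-module. Functions of $w$ are constants for the bracket, so
$$[\mathcal L_d,Y]\subseteq\mathcal L_{d+d'-1}\tag{4}$$
for every equivariant $Y\in\mathcal L$ with values in $F_{d'}$. By Lemma 6 and Proposition 1, it suffices to show that the values of $\mathcal L_d$ at each point $w_0$ fill $F_d$, for every $d\ge1$.

By Steps 1 and 2, the fields $\mathsf A_wc_1\cdots c_{k-2}x$, with $c_l\in\mathcal A$, belong to $\mathcal L_1$. Lemma 1 now settles $d=1$. Thus $\mathcal L$ contains every equivariant traceless linear family.

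Next we find an equivariant $Y\in\mathcal L$, with values in $F_2$, that is nonzero at $w_0$. For $k\ge4$, a suitable field $\mathsf A_wc_1\cdots c_{k-3}x^2$ will do.

For $k=3$, the nonzero odd form $P_{w_0}$ is not constant on spheres. We can therefore choose $a\in\mathcal A$ such that $f(a)$ is not parallel to $a$ at $w_0$. Put
$$c=|a|^2f(a)-\langle a,f(a)\rangle a,\qquad E=ac^\top .$$
Then $E^2=0$ and $Ex\in\mathcal L$. Lemma 3, applied with $Y_\lambda=(I-\lambda E)f((I+\lambda E)x)$ and $j=3$, shows that $\mathcal L$ contains
$$Y=Ef(Ex)=\langle c,f(a)\rangle\langle c,x\rangle^2a.\tag{5}$$
This field is equivariant, divergence-free and nonzero at $w_0$.

By (4), the values of $\mathcal L_2$ at $w_0$ form a nonzero submodule of $F_2$. Lemma 2 and (4) now settle every $d\ge2$.

*Step 4: Approximation in the prescribed time.* Let $X$ generate $\Psi$. Take a ball about the origin whose interior contains all trajectories issuing from $Q$. Give the vector fields on this ball an orthogonally invariant Sobolev inner product of order greater than $n/2+1$. Project $X(t,w,\cdot)$ onto the divergence-free polynomial fields of degree at most $d$. The projection commutes with orthogonal changes of coordinates, so it preserves equivariance.

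By the Poincaré lemma, a smooth divergence-free field is the divergence of a smooth skew matrix field, and the latter can be approximated by polynomials. The projections therefore converge in $C^1$ as $d\to\infty$. By compactness, the convergence is uniform in $(t,w)$. Approximating also by step functions of $t$, Step 3 shows that $\Psi$ is $0$-attainable.

Step 3 also gives $f\in\mathcal L$. Alternating $\exp(tf/q)$ with the $0$-attainable map $\exp(-tf/q)$, $q$ times with $q$ large, shows that the identity is $t$-attainable for every $t\ge0$. So $\Psi$ is $(T-\delta)$-attainable for $0<\delta<T$. Take $\delta$ small, and extend an approximating input by zero to $[0,T]$. ∎

### D. Flows of a Single Hypergraph

When the weights are known, controllability is the only hypothesis needed. Recall the decomposition (2) and the algebras $\mathfrak g_\alpha$ of Lemma 1. Let $\mathfrak X$ consist of the fields $X_0\oplus X_1\oplus\dots\oplus X_r$, where $X_0$ is constant on $V_0$ and $X_\alpha$ is a smooth field on $V_\alpha$ with Jacobian in $\mathfrak g_\alpha$. Thus $X_\alpha$ is an arbitrary divergence-free field or an arbitrary Hamiltonian field, according to the type of $\mathfrak g_\alpha$.

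*Theorem 5:* Let $k\ge3$, let $w$ be any real weight vector, and suppose that (1) is controllable. For every $T>0$, the flow maps of duration $T$ approximate the time-one map of any piecewise continuous path of fields in $\mathfrak X$, uniformly on compact subsets of its domain. Conversely, every flow map of (1) is such a time-one map.

*Proof:* The converse holds because $f$ and all constant fields lie in $\mathfrak X$.

Take $\Omega=\{w\}$. We first show that all translations are $0$-attainable. For even $k$ this follows from (3), so let $k$ be odd.

The rank condition holds, and hence the Lie algebra of (1) contains all constant fields. By Krener's theorem [17], there are $n$ constant inputs such that the endpoint of their concatenation, starting at the origin, has rank $n$ as a function of the durations $\tau$ at some positive $\tau_0$. Append a fixed input that returns the endpoint for $\tau_0$ to the origin. We obtain flow maps $\Phi_\tau$, smooth near $(\tau_0,0)$, with $\Phi_{\tau_0}(0)=0$. At this point both $G=\partial_x\Phi$ and $L=\partial_\tau\Phi$ are invertible.

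By homogeneity, if $\Phi$ is a flow map of duration $t$ and $\lambda>0$, then $\lambda\Phi(x/\lambda)$ is a flow map of duration $\lambda^{2-k}t$. As $\lambda\to\infty$,
$$\lambda\,\Phi_{\tau_0+\sigma/\lambda}(x/\lambda)\longrightarrow Gx+L\sigma .$$
Thus $x\mapsto Gx+c$ is $0$-attainable for every $c$. Since $f$ is even, reversing the input shows that $-\Phi_{\tau_0}^{-1}(-x)$ is also a flow map. Rescaling it shows that $G^{-1}$ is $0$-attainable. Composition gives all translations.

For either parity, Lemma 4 applied to the standard basis now gives $\partial_cf\in\mathcal L$ for all $c$. Derivatives along $V_\alpha$ are fields on $V_\alpha$ alone. Hence $\mathcal L$ contains $\mathfrak g_\alpha$ and, if $k\ge4$, a nonzero element of the corresponding space $F_2$.

For $k=3$, such an element is given by (5). We need only $a,c\in V_\alpha$ with $a\perp c$, $ac^\top\in\mathfrak g_\alpha$ and $\langle c,f(a)\rangle\ne0$. In the special linear case, choose them as in Step 3. In the symplectic case, define $c$ by $\langle c,x\rangle=\omega(a,x)$. By Euler's identity, $\omega(a,f(a))$ is a nonzero multiple of the cubic Hamiltonian of $\nabla P_\alpha$, so it is nonzero for some $a$.

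By Lemma 2, $\mathcal L$ contains all polynomial fields in $\mathfrak X$. Step 4 completes the proof, with polynomial approximation of Hamiltonians on the symplectic summands. ∎

*Corollary 1:* Let $k\ge3$, and let $w$ be nonnegative, indecomposable and controllable. In any time $T>0$, the flow maps of (1) approximate every smooth diffeomorphism of $\mathbb R^n$ with Jacobian determinant one, uniformly on compact sets.

*Proof:* For such a diffeomorphism $\Psi$, the maps $(\Psi(tx)-\Psi(0))/t$ form a smooth volume-preserving isotopy from the derivative of $\Psi$ at the origin to $\Psi-\Psi(0)$. Since $SL_n(\mathbb R)$ is connected, $\Psi$ is the time-one map of a time-dependent divergence-free field. Apply Lemma 1 and Theorem 5. ∎

## IV. Hypergraph Robustness

Theorem 4 gives robustness an operational meaning: the same input keeps working when the hypergraph changes. The set $\Omega$ may include errors in the weights and failures of hyperedges, as long as its members satisfy the hypotheses.

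*Corollary 2:* Let $\Omega$ satisfy the hypotheses of Theorem 4. Fix $i\in D$, $a\in\mathbb R$ and $\rho,T,\varepsilon>0$. There is one input for which $|x(T)|<\varepsilon$ for every $w\in\Omega$ and every initial state with $|x(0)|\le\rho$ and $x_i(0)=a$. The target $0$ may be replaced by any equivariant profile.

*Proof:* Translate by $-ab_i$, and then follow the field $(nb_ib_i^\top-I)x$ for a long time. This field is traceless and equivariant, and it contracts the hyperplane $x_i=0$ to the origin. Finally, translate by the target profile. The composition is admissible. ∎

Some knowledge of the initial state is necessary, because a volume-preserving flow cannot map a ball into a smaller ball.

We next determine when indecomposability is typical. Call a hypergraph $\mathsf G$ *matchable* if each node $i$ can be assigned a hyperedge $e_i\ni i$ so that the sets $e_i\setminus\{i\}$ are distinct. This is a bipartite matching condition. Every $d$-regular hypergraph with $d\ge1$ is matchable by Hall's theorem, since each node has $d$ choices and each $(k-1)$-set has at most $d$ completions.

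*Proposition 2:* Some weight vector supported on $\mathsf G$ is indecomposable if and only if $\mathsf G$ is connected and matchable. In that case, all weights on $\mathsf G$ outside a proper algebraic subset are indecomposable.

*Proof:* Connectedness is clearly necessary. If $w$ is nondegenerate, the coefficient matrix of the $n$ partial derivatives of $P_w$ has a nonzero $n\times n$ minor. A nonzero term of this minor is a matching.

Conversely, let $\mathsf G$ be connected and matchable. Suppose first that all weights on $\mathsf G$ are degenerate. Then $\partial_vP_w=0$ has a nonzero solution $v(w)$ with polynomial entries. Let $U=\{i:v_i\not\equiv0\}$, and work at a weight where all these entries are nonzero. Differentiation with respect to $w_e$ gives
$$\partial_vx^e=-\partial_{v'}P_w,$$
where $v'$ is supported in $U$. Applying $\partial_v$ gives $\partial_v^2x^e=0$, so $|e\cap U|\le1$. Consequently, every monomial $x^{e\setminus\{i\}}$ with $i\in e\cap U$ lies in the span of the forms $\partial_{b_j}P_w$, $j\in U$. This span has dimension less than $|U|$, contradicting matchability.

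We can therefore fix a positive nondegenerate $w$. Consider the matrices $Z$ such that $SZ$ is symmetric for every slice $S$. They form Harrison's center of $P_w$ [18], and they commute. Indeed, with $\theta$ as in Lemma 1,
$$\theta(ZZ'x,y,z)=\theta(x,Zy,Z'z)=\theta(Z'Zx,y,z).$$
So only finitely many of them are idempotent. Choose a positive diagonal matrix $\Gamma$ such that $Z\Gamma^2$ is not symmetric for any nondiagonal idempotent $Z$ among them.

The form $P_w(\Gamma x)$ has positive weights on $\mathsf G$, and its slices are the matrices $\Gamma S\Gamma$. Let $\Pi$ be an orthogonal projection that commutes with them. Then $Z=\Gamma\Pi\Gamma^{-1}$ is an idempotent in the center, and $Z\Gamma^2$ is symmetric. Hence $\Pi$ is diagonal. It commutes with a slice whose graph is connected, so it is $0$ or $I$. The new weights are thus indecomposable.

Finally, by Lemma 1, indecomposability means that the products of at most $n^2$ link matrices span $\mathbb R^{n\times n}$. Its failure is an algebraic condition. ∎

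Suppose that $k\ge4$ is even, that $\mathsf G$ is connected and matchable, and that $D$ controls $\mathsf G$ for one choice of weights. Failure of the rank condition is also algebraic. Theorem 4 therefore applies to every compact set of positive weights on $\mathsf G$ that avoids a proper algebraic subset, with the same control nodes.

*Corollary 3:* Let $n\ge k\ge3$, and let $D$ be any set of $k-1$ nodes. Every positive weight vector outside a proper algebraic subset of $\mathbb R^{\binom nk}$ satisfies condition (ii) of Theorem 4, and is the center of a closed ball of positive radius that is ensemble controllable.

*Proof:* Take $D=\{1,\dots,k-1\}$. Failure of (ii) is algebraic, so we first need one weight vector satisfying it. Choose a weighted graph on $\{1,k,\dots,n\}$ whose adjacency matrix $S$ is invertible on these coordinates and has $b_1$ as a cyclic vector there. Both properties are generic, as the complete graph and a path show. Put $P=\frac12x_2\cdots x_{k-1}\,x^\top Sx$ and $a=Sb_1$.

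The link matrix of $D\setminus\{1\}$ is $S$. For $i\ge2$, that of $D\setminus\{i\}$ is $S_i=b_ia^\top+ab_i^\top$. The algebra they generate contains $S_2S^2S_2=|Sa|^2b_2b_2^\top$. Since $a$ is also cyclic for $S$, the vector $b_2$ is cyclic for this algebra. Being stable under transposition, the algebra is $\mathbb R^{n\times n}$.

We impose one more generic condition: for each $j$, the forms $\partial_{b_i}\partial_{b_j}P_w$, $i\ne j$, are linearly independent. It holds when all weights equal one. In that case the Hessian of $\partial_{b_j}P_w$ at $\mathbf 1$, on the other $n-1$ coordinates, is a positive multiple of the invertible matrix $\mathbf 1\mathbf 1^\top-I$.

Let a positive $w_0$ satisfy both conditions. The map $(O,w)\mapsto P_w\circ O$, with $O$ orthogonal, is an immersion at $(I,w_0)$. To see this, suppose that $J$ is skew and that
$$\sum_{i,j}J_{ij}x_j\,\partial_{b_i}P_{w_0}+P_{\dot w}=0.$$
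Applying $\partial_{b_j}^2$ gives $\sum_iJ_{ij}\partial_{b_i}\partial_{b_j}P_{w_0}=0$. So $J=0$, and then $\dot w=0$.

The only equivalence from $w_0$ to itself is $I$, because its fixed space contains $\mathscr C(w_0)$. By compactness, equivalences between weights near $w_0$ are close to $I$. Local injectivity of the immersion makes them equal to $I$. On a small ball about $w_0$, every profile is therefore equivariant. Apply Theorem 4 to translation by $c_1-c_0$. ∎

## V. Examples

### A. Hyperchains, Hyperrings and Hyperstars with Small Overlaps

Let $k\ge4$ be even, and let $\mathsf G$ be connected, with any two hyperedges sharing at most $k-3$ nodes. This includes the 4-uniform 1-hyperchains, 1-hyperrings and 1-hyperstars displayed in [3]. Suppose that $D$ controls the unweighted hypergraph. Then every compact set of positive weights on $\mathsf G$ is ensemble controllable, with no exceptional set.

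Indeed, each nonzero link matrix is a multiple of $b_ib_j^\top+b_jb_i^\top$, and every pair within a hyperedge occurs. These matrices generate $\mathbb R^{n\times n}$, so all positive weights are indecomposable. Products of basis vectors are multiples of basis vectors, so the rank condition does not depend on the positive weights.

Finally, suppose that an equivalence fixes the basis vectors of $k-1$ nodes of a hyperedge $e$. For the remaining node $j$ we have $w_eOb_j=w'_eb_j$, and hence $Ob_j=b_j$. Propagating from $D$ gives $O=I$. Theorem 4 thus applies with no equivariance constraint.

### B. A Degenerate Hypergraph

The hyperstar with $k-1$ internal nodes has $P=x_1\cdots x_{k-1}(x_k+\dots+x_n)$. Its kernel has dimension $n-k$, and the orthogonal complement carries the tensor of a single hyperedge. For any controlling set of nodes, Theorem 5 gives all volume-preserving flows on the complement, but only translations on the kernel. Indecomposability therefore cannot be dropped from Corollary 1.

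### C. A Symplectic Hypergraph

Identify $\mathbb R^{2k}$ with $\mathbb C^k$, and let $P=\operatorname{Re}(z_1\cdots z_k)$. This is a hypergraph with weights $\pm1$. Its slices include the Hessians of $\operatorname{Re}(\zeta z_iz_j)$ for all $\zeta\in\mathbb C$ and $i\ne j$. Products of their squares give the projections onto the complex coordinate lines. The slices themselves carry any nonzero vector in one line onto all of another line. So the tensor is indecomposable.

By the Cauchy–Riemann equations, $\nabla P$ is Hamiltonian. Every flow map is then symplectic, even if all nodes are controlled. The symplectic alternative in Theorem 5 thus occurs, and nonnegativity cannot be dropped from Theorem 4.

## VI. Discussion

The proofs use three features of undirected hypergraphs. Symmetry of the slices permits localization in the weights. A tensor with at least three arguments has slices that need not commute, so two indecomposable controllable systems are either equivalent or jointly satisfy the rank condition. Two graphs, by contrast, can interfere through a single shared eigenvalue. Finally, the absence of repeated nodes in a hyperedge makes the drift harmonic. This supplies both signs in Lemma 4, and it also imposes the volume constraint.

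The results are qualitative. The inputs come from nested limits, and we give no bound on their amplitude or frequency. Some sensitivity is unavoidable. In Corollary 2, an input that tolerates an error $\eta\le\rho/2$ in $x_i(0)$, with $a=0$, must satisfy $\eta\rho^{n-1}=O(\varepsilon^n)$ by conservation of volume.

For odd $k$, we do not know whether condition (ii) can be replaced by controllability and indecomposability of the individual members. Theorem 5 shows that it can when $\Omega$ is a single point. Directed hypergraphs are not covered, since their slices need not be symmetric.

## VII. Conclusion

We characterized ensemble controllability of $k$-uniform hypergraphs, for even $k\ge4$, by a rank condition on small subfamilies. For nonnegative indecomposable weights, the individual rank conditions already allow one input to control the flow jointly over weights and initial states, subject only to volume and equivalence. The same holds for odd $k$ when the links of the control nodes generate the full matrix algebra. We also determined the closure of the flows of every controllable $k$-uniform hypergraph with $k\ge3$. A natural next problem is to estimate the input energy required for a given accuracy and a given uncertainty in the weights.
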